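# Sharp limits on smoothness and self-averaging under a generic perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Ossipov express the density of states and the eigenvector moments of $H_0+V$, with $V$ a GUE matrix, through two self-consistent parameters $t(E)$ and $s(E)$. We determine how irregular these parameters can be. For every distribution of the levels of $H_0$, their derivatives lie locally in weak $L^{3/2}$, with a universal bound, and the exponent $3/2$ is optimal. For bounded $H_0$ the gaps and cusps of the limiting density obey a sum rule with sharp constants. For independent, identically distributed levels we find the worst-case rate of self-averaging of $t$ and $s$ in every $L^p$, $1\le p<\infty$. It is $N^{-1/2}$ exactly when $p<3/2$. Finally, for $1/3<h<1$, the energies at which the density has Hölder exponent at most $h$ form a set of dimension at most $(3h-1)/2$. We construct one bounded level distribution that attains this bound for all such $h$.

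## Introduction

A generic perturbation smooths the spectrum of a quantum system. The simplest model of this effect is $H=H_0+V$, where $H_0$ is diagonal with levels $d_1,\dots,d_N$ and $V$ belongs to the Gaussian Unitary Ensemble (GUE), with $\langle|V_{ij}|^2\rangle=1/N$. Let $\mu$ be the distribution of the levels. Truong and Ossipov [1] describe the model at large $N$ by the equations

$$t=\int\frac{(E-t-x)\,\mu(dx)}{(E-t-x)^2+s^2},\qquad 1=\int\frac{\mu(dx)}{(E-t-x)^2+s^2}.\tag{1}$$

In terms of $\omega(E)=E-t+is$, their results for the density of states and the eigenvector moments are

$$\rho(E)=\frac{s}{\pi},\qquad \langle|\psi_n|^{2q}\rangle=\frac{q!}{N^q\,|\omega(E)-d_n|^{2q}}.\tag{2}$$

The first formula is Pastur's law [2]. Versions of the second have been proved for regular $H_0$ [3,4]. In [1] both are stated for arbitrary $H_0$. They are then applied to random levels under the assumption, tested numerically, that $t$ and $s$ are self-averaging. This raises two questions. How smooth is the solution of (1) when nothing is assumed about $\mu$? And how fast does it self-average?

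The general results known to us concern less than one derivative. Biane [5] proved that $\rho$ is analytic where it is positive, and Hölder continuous of order $1/3$. Voiculescu [6] proved that it has half a derivative in $L^2$. The exponent $1/3$ is attained at the cusp of Brézin and Hikami [7]. If $H_0$ is bounded and $\omega$ stays away from its levels, edges and cusps are the only singularities [8]. Cipolloni, Erdős and Henheik [9] recently proved local laws without these assumptions, and they point out that the classification need not hold there. Regularity of more general free convolutions is studied in [10]. Self-averaging is known for regular level distributions [4,11]. We have not found in this literature an $L^p$ bound on $\rho'$ that holds for all $\mu$.

In the first part of this work we show that no $H_0$ makes $\omega'$ less integrable than a single cusp does (Theorem 1). This contains the Hölder bound of [5], up to the constant. Locally it also raises the half derivative of [6] to any order below $5/6$. The same idea gives a sharp sum rule for bounded $H_0$ (Theorem 2). In the second part we obtain matching upper and lower bounds on the rate of self-averaging (Theorem 3). We then construct a level distribution whose singular sets have the largest possible dimensions (Theorem 4).

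All four theorems concern the solution of (1). Our remarks on eigenvectors concern the right-hand side of (2), whose validity for irregular $H_0$ we do not address.

## The model with an arbitrary $H_0$

Throughout, $|X|$ is the Lebesgue measure of a set $X$, and $C,c$ are positive absolute constants unless a dependence is indicated. For a probability measure $\mu$ on $\mathbb R$ put

$$\Phi(w)=w+\int\frac{\mu(dx)}{w-x},\qquad \varphi=\Phi',\qquad F(w)=\int\frac{\mu(dx)}{|w-x|^2},$$

and let $v(u)=\inf\{y>0:F(u+iy)\le1\}$. We use the following results of Biane [5].

- $\Phi$ maps $\Omega=\{u+iy:y>v(u)\}$ conformally onto the upper half-plane, and extends to a homeomorphism of the closures. On $\overline\Omega$ we have $F\le1$, and the formula for $\Phi$ holds.
- Let $\omega=\Phi^{-1}$. Then $z-\omega(z)=\int\rho(E)\,dE/(z-E)$, where $\rho=\operatorname{Im}\omega/\pi$ on $\mathbb R$ is the limiting density of states. Moreover $|z-\omega(z)|\le1$.
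- The function $u(E)=\operatorname{Re}\omega(E)$ is an increasing homeomorphism of $\mathbb R$.

Writing $\omega(E)=E-t+is$ defines $t$ and $s=v(u(E))$ at all real $E$. They solve (1) wherever $s>0$.

On the real axis outside $\operatorname{supp}\mu$ we have $\varphi=1-F$. For $w=u+iy$ with $y>0$, direct calculation gives $\operatorname{Im}\Phi=y(1-F)$ and

$$\operatorname{Re}\varphi=1-F+2y^2\!\int\frac{\mu(dx)}{|w-x|^4},\qquad \operatorname{Im}\varphi=2y\!\int\frac{(u-x)\,\mu(dx)}{|w-x|^4}.\tag{3}$$

**Theorem 1.** *For every probability measure $\mu$, the function $\omega$ is locally absolutely continuous on $\mathbb R$. For every bounded interval $I$ with $|I|\ge1$ and every $\lambda>0$,*

$$\big|\{E\in I:|\omega'(E)|>\lambda\}\big|\le C\,|I|\,\lambda^{-3/2}.\tag{4}$$

*In particular, $t'$ and $\rho'$ belong to $L^p_{\rm loc}$ for every $p<3/2$.*

Up to the value of $C$, (4) is equivalent to

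$$\int_X|\omega'|\,dE\le C\,|I|^{2/3}|X|^{1/3}\quad\text{for all measurable }X\subset I.\tag{5}$$

Since $\omega'=1/\varphi(\omega)$, we must show that $\varphi$ is rarely small. The main idea is to test $F$ against the cube of a Cauchy transform. That cube is increasing wherever the transform is real, which gives an inequality valid for all positions of the levels. The same cube underlies the classical identity relating $\int f^3$ to the Hilbert transform of $f$, used in [12].

**Lemma 1.** *Let $\nu$ be a positive measure with finite support and mass at most one, and put $F_\nu(u)=\int\nu(dx)/(u-x)^2$. For $\ell\ge1$ and $\delta>0$,*

$$\big|\{u\in(-\ell,\ell):|1-F_\nu(u)|<\delta\}\big|\le4\pi\ell\sqrt\delta .$$

*Proof.* The set is open and contains no atom of $\nu$. Let $0\le f\le1$ be smooth and compactly supported in it, with $m=\int f>0$. It suffices to bound $m$. Put

$$\kappa=\frac m{16\ell^2},\qquad K(z)=\int\frac{f(u)\,du}{u-z},\qquad R(z)=K(z)+\kappa z .$$

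The boundary values from above satisfy

$$\tau:=\pi^{-1}\operatorname{Im}(R^3)=3f\,(\operatorname{Re}R)^2-\pi^2f^3\ \ge\ -\pi^2f^3 .\tag{6}$$

With $m_j=\int u^jf$, expansion at infinity gives

$$R^3=\kappa^3z^3-3\kappa^2(mz+m_1)+\frac{3\kappa m^2-3\kappa^2m_2}{z}+O(z^{-2}).$$

Hence $R^3$ minus its polynomial part equals $\int\tau(u)\,du/(u-z)$. Since $m_2\le\ell^2m$,

$$\int\tau=3\kappa^2m_2-3\kappa m^2\le-\tfrac{45}{16}\kappa m^2 .$$

For real $x\notin\operatorname{supp}f$, differentiation gives two expressions for $T(x)=\int\tau(u)\,du/(u-x)^2$:

$$T=3R^2R'+3\kappa^2(m-\kappa x^2)=3\int\frac{f(u)\,(K(x)+\kappa u)^2}{(u-x)^2}\,du-3\kappa K^2 .$$

The second follows from the first by the identities $\int uf/(u-x)^2=K+xK'$ and $\int u^2f/(u-x)^2=m+2xK+x^2K'$.

As $R$ is real and increasing near $x$, the first expression gives $T\ge0$ for $|x|\le4\ell$. For $|x|>4\ell$ we have $|K|\le m/3$, so the second gives $T\ge-\kappa m^2/3$.

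Integrate against $\nu$. On $\operatorname{supp}f$ we have $0\le1+\delta-F_\nu\le2\delta$, so (6) yields

$$-\frac{\kappa m^2}3\le\int\tau F_\nu=(1+\delta)\!\int\!\tau-\int\!\tau\,(1+\delta-F_\nu)\le-\frac{45}{16}\kappa m^2+2\pi^2\delta m .$$

Thus $\kappa m\le\pi^2\delta$, which is the claim. ∎

Lemma 1 deals with energies outside the spectrum. To handle those inside, we open gaps by deleting levels.

**Lemma 2.** *If the probability measure $\mu$ has finite support, then for $\ell\ge1$ and $\delta>0$,*

$$\big|\{u\in(-\ell,\ell):|\varphi(u+iv(u))|<\delta\}\big|\le C\ell\sqrt\delta .$$

*Proof.* The part of the set where $v=0$ is covered by Lemma 1. Let $X$ be a compact subset of the remaining part. By Vitali's covering lemma there are finitely many $u_k\in X$, with $s_k=v(u_k)\in(0,1]$, such that the intervals $(u_k-3s_k,u_k+3s_k)$ are disjoint and $|X|\le18\sum s_k$.

Put $w_k=u_k+is_k$. Let $J_k$ and $J_k'$ be the closed intervals centred at $u_k$ with radii $2s_k$ and $s_k$. Since $F(w_k)=1$, eq. (3) gives

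$$2s_k^2\int\frac{\mu(dx)}{|w_k-x|^4}<\delta,\qquad 2s_k\left|\int\frac{(u_k-x)\,\mu(dx)}{|w_k-x|^4}\right|<\delta .\tag{7}$$

In particular $\mu(J_k)\le\frac{25}2\delta s_k^2$.

For $u\in J_k'$ and all real $x$,

$$\frac{\mathbf 1_{x\notin J_k}}{(u-x)^2}=\frac1{|w_k-x|^2}-\frac{2(u-u_k)(u_k-x)}{|w_k-x|^4}+O\!\left(\frac{s_k^2}{|w_k-x|^4}\right).$$

For $x\notin J_k$ this is a Taylor expansion. For $x\in J_k$ both explicit terms on the right are bounded by a multiple of the error term. Integrating and using (7), we obtain

$$\int_{\mathbb R\setminus J_k}\frac{\mu(dx)}{(u-x)^2}=1+O(\delta),\qquad u\in J_k'.$$

Let $\nu$ be the restriction of $\mu$ to the complement of $\bigcup_lJ_l$. On $J_k'$ we then have

$$F_\nu=1+O(\delta)-P,\qquad P(u)=\sum_{l\ne k}\int_{J_l}\frac{\mu(dx)}{(u-x)^2}.$$

We estimate $P$ as one does the Marcinkiewicz integral. In the $l$th term $|u-x|\ge s_l$, so

$$\int_{\bigcup_kJ_k'}P\,du\le\sum_l\frac{2\mu(J_l)}{s_l}\le25\,\delta\sum_ls_l .$$

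The union has measure $2\sum s_k$, so $P\le25\delta$ on a part of it of measure at least $\sum s_k$. On this part $|1-F_\nu|<C\delta$. Lemma 1, with $\ell+1$ in place of $\ell$, gives $\sum s_k\le C\ell\sqrt\delta$. ∎

*Proof of Theorem 1.* First let $\mu$ have finite support. Then $\Phi$ is rational, so the continuous increasing function $u(E)$ is analytic outside a finite set. It is therefore locally absolutely continuous.

Let $I^*$ be the interval concentric with $I$ and three times as long. Its image under $u$ has length at most $5|I|$. If $u'(E)>\lambda$, then $|\varphi(\omega(E))|<1/\lambda$. Lemma 2, after a translation, gives

$$\lambda\,\big|\{E\in I^*:u'>\lambda\}\big|\le\big|u(\{E\in I^*:u'>\lambda\})\big|\le C|I|\lambda^{-1/2}.$$

Hence $t'=1-u'$ has weak $L^{3/2}$ norm at most $C|I|^{2/3}$ on $I^*$.

To pass from $t$ to $s$, note that $s=-\mathcal Ht$, where $\mathcal H$ is the Hilbert transform and both functions are in $L^2$. Choose a smooth cutoff $0\le\chi\le1$ supported in $I^*$, equal to one within distance $|I|/2$ of $I$, with $|\chi'|\le C$. Since $|t|\le1$, the derivative of $\mathcal H((1-\chi)t)$ is bounded by $C$ on $I$. The derivative of $\mathcal H(\chi t)$ is $\mathcal H((\chi t)')$, and $\mathcal H$ is bounded on weak $L^{3/2}$ [13]. This proves (4) and (5) for finite support. Consequently, for disjoint intervals $(a_k,b_k)$ with endpoints in $I$,

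$$\sum_k|\omega(b_k)-\omega(a_k)|\le C|I|^{2/3}\Big(\sum_k(b_k-a_k)\Big)^{1/3}.\tag{8}$$

For general $\mu$, take finitely supported $\mu_j\to\mu$ weakly. If $\operatorname{Im}z>0$, then $z_j=\Phi_j(\omega(z))\to z$, and $\omega_j(z_j)=\omega(z)$ for large $j$. The analytic functions $z-\omega_j(z)$ are bounded by one, so $\omega_j(z)\to\omega(z)$.

By (8) the $\omega_j$ are equicontinuous on $\mathbb R$. The Poisson formula identifies every subsequential limit there with $\omega$. Thus (8) holds for $\mu$, and it implies absolute continuity and (5). ∎

The last argument now applies to arbitrary $\mu_j$. It shows that *$\omega(E)$ depends continuously on $\mu$ in the weak topology*, for each real $E$.

The exponent $3/2$ cannot be raised. For $\mu=\frac12(\delta_{-1}+\delta_1)$ we have $\Phi(w)=w^3/(w^2-1)$, and $\omega\approx\frac12(\pm1+i\sqrt3)|E|^{1/3}$ near $E=0$ [7]. Both $|t'|$ and $|s'|$ are of order $|E|^{-2/3}$, which is not in $L^{3/2}$. For the GUE itself the singularity is weaker, of order $|E\mp2|^{-1/2}$.

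Theorem 1 has two consequences for the eigenvector formulas. First, (2) assigns to an observable $a(H_0)$ the eigenstate average

$$\bar a(E)=\int \frac{a(x)\,\mu(dx)}{|\omega-x|^{2}},\qquad s(E)>0 .$$

By (1), this equals $1$ for $a=1$ and $E-2t$ for $a(x)=x$. Subtract from $a$ its tangent at $u(E)$ before differentiating. Using $\int|\omega-x|^{-1}d\mu\le1$ and $|\omega'|\ge1/2$, we get

$$|\bar a'|\le\big(4\|a'\|_\infty+\|a''\|_\infty\big)|\omega'| .$$

So $\bar a'$ obeys a bound of the form (4) on $\{\rho>0\}$ whenever $a'$ and $a''$ are bounded. The choice $a(x)=x$ shows that the exponent is again optimal.

Second, $|\omega'|$ is the stability factor that weakens the eigenstate thermalisation bounds of [9,14]. By (3) and Jensen's inequality, $1/|\omega'|\ge2s^2$. Together with (4) this gives

$$\int_{I\cap\{|\omega'|>\lambda\}}\rho\,dE\le C|I|\lambda^{-2}.$$

This bounds the fraction of states with a large stability factor, for every $\mu$.

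## Gaps and cusps for a bounded $H_0$

When $\mu$ has compact support, the cubic test function gives exact constants. Let $\Sigma=\operatorname{supp}\rho$. Outside $\Sigma$ we have $\omega'(E)=1+\int\rho(x)\,dx/(E-x)^2$.

We call $E_k=\Phi(u_k)$ a *cusp* if $u_k\in\mathbb R\setminus\operatorname{supp}\mu$ and $\varphi(u_k)=\varphi'(u_k)=0$. Put $M_k=\int(u_k-x)^{-4}\mu(dx)$. Near $u_k$ we have $\Phi(w)-E_k\approx-M_k(w-u_k)^3$, so

$$\rho(E)\approx A_k|E-E_k|^{1/3},\qquad A_k=\frac{\sqrt3}{2\pi}M_k^{-1/3}.$$

**Theorem 2.** *For every compactly supported probability measure $\mu$,*

$$\int_{\mathbb R\setminus\Sigma}\big(\omega'(E)^{3/2}-1\big)\,dE+c_*\sum_kA_k^{3/2}\le|\Sigma|,\qquad c_*=\frac{2^{3/2}\pi^{5/2}}{3^{5/4}} .\tag{9}$$

*Equality holds if $\mu$ consists of $n$ atoms and $\{\rho>0\}$ has $n$ components. The constant $c_*$ cannot be increased, even if the integral is dropped.*

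*Proof.* Let $U=\{u\notin\operatorname{supp}\mu:\varphi(u)>0\}$. We first show that

$$\int_{\mathbb R}\big(\mathbf 1_U\,\varphi^{-1/2}-1\big)\,du\le0 .\tag{10}$$

This step works for any finite positive measure with compact support.

Let $f\ge0$ be smooth, supported in $U$, and equal to one outside a compact set. Put

$$m=\int(f-1),\qquad R(z)=i\pi+\int\frac{f(u)-1}{u-z}\,du,$$

and define $\tau$ by (6). The function $R^3+i\pi^3=3\pi^2m/z+O(z^{-2})$ is the Cauchy transform of the integrable function $\tau+\pi^2$. Hence $\int(\tau+\pi^2)=-3\pi^2m$.

For $x\in\operatorname{supp}\mu$, differentiation gives $\int\tau(u)\,du/(u-x)^2=3R(x)^2R'(x)$. This is non-negative, since $R(x)$ is real and $R'(x)=\int f/(u-x)^2$. Integrate against $\mu$, and use (6) and $\varphi>0$ on $U$:

$$0\le\int\tau\,(1-\varphi)\le-3\pi^2m+\pi^2\int(f^3\varphi-1).$$

That is, $\int(3f-f^3\varphi-2)\le0$. The integrand increases with $f$ up to $f=\varphi^{-1/2}$. Letting $f$ increase to $\mathbf 1_U\varphi^{-1/2}$ proves (10).

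Now apply (10) to $(1-\varepsilon)\mu$, for which $\varphi$ becomes $\varepsilon+(1-\varepsilon)\varphi$. A small interval opens around each $u_k$. Its contribution tends to $\pi/\sqrt{3M_k}=c_*A_k^{3/2}$ as $\varepsilon\to0$. Keep finitely many cusps and use monotone convergence on $U$. This shows that (10) remains true with $c_*\sum A_k^{3/2}$ added on the left.

An open interval on which $F\le1$ carries no mass of $\mu$. Hence $\omega$ maps $\mathbb R\setminus\Sigma$ onto $U$, and $\varphi^{-1/2}du=\omega'^{\,3/2}dE$ there. Since $\omega(Y)-\omega(-Y)=2Y+o(1)$ as $Y\to\infty$, we obtain (9).

*Equality.* Let $\mu$ consist of $n$ atoms. Between consecutive atoms $\varphi$ is strictly concave, and it tends to $-\infty$ at each atom. If $\{\rho>0\}$ has $n$ components, then $\varphi$ has two zeros between consecutive atoms, counted with multiplicity. It has one more on each outer half-line. Thus all its $2n$ zeros are real.

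So $g=\varphi^{-1/2}=1+O(w^{-2})$ is analytic in the upper half-plane. By (3), $\operatorname{Re}\varphi>0$ on the vertical line above any real point with $\varphi\ge0$, and $g$ is the principal branch on that line. Therefore $g>0$ on $U$, and $g\approx i(3M_k)^{-1/2}/(w-u_k)$ near a double zero. Where $\varphi<0$, $g$ is purely imaginary.

The integral of $g-1$ along the real axis, indented above the double zeros, vanishes. Its real part gives equality in (9).

*Optimality of $c_*$.* Take $n$ atoms of mass $1/n$, with consecutive spacings in $[2/\sqrt n,6/\sqrt n]$. If a spacing equals $2/\sqrt n$, then $F\ge2$ between those two atoms. If it equals $6/\sqrt n$, then $F\le2\sum_{j\ge0}(3+2j)^{-2}<1$ at the midpoint. By the Poincaré–Miranda theorem the spacings can be chosen so that $\max\varphi=0$ between every two consecutive atoms.

Then there are $n-1$ cusps, equality holds in (9), and $\Sigma$ is an interval with length of order $\sqrt n$. Let $b$ be the largest zero of $\varphi$. For $u>b$ we have $\varphi\ge1-(u-b)^{-2}$, and concavity gives $\varphi\ge\frac38(u-b)$ on $[b,b+2]$. The same holds at the left end. The integral in (9) equals $\int_U(\varphi^{-1/2}-\varphi)\,du$, so it is bounded uniformly in $n$. Hence $c_*\sum A_k^{3/2}/|\Sigma|\to1$. ∎

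For the GUE both sides of (9) equal $4$. For the levels $\pm1$, the identity reads $(3\sqrt3-\pi/\sqrt3)+\pi/\sqrt3=3\sqrt3$.

As $\lambda\to\infty$, each cusp contributes asymptotically $2(A_k/3)^{3/2}\lambda^{-3/2}$ to the measure of $\{|\rho'|>\lambda\}$. The last example therefore shows that the factor $|I|$ in (4) is also optimal.

## The model with independent levels

Now let the $d_i$ be independent with a common law $\mu$, which may depend on $N$. Let $\omega_N=E-t_N+is_N$ be the solution for the empirical measure $N^{-1}\sum\delta_{d_i}$. The solution $\omega$ for $\mu$ is that of the averaged equations in [1]. Put

$$\varepsilon_p(N)=\begin{cases}N^{-1/2},&1\le p<3/2,\\ N^{-1/2}(\ln N)^{2/3},&p=3/2,\\ N^{-\frac16-\frac1{2p}},&3/2<p<\infty.\end{cases}$$

**Theorem 3.** *For every $\mu$, $N\ge2$, $1\le p<\infty$ and bounded interval $I$ with $|I|\ge1$,*

$$\left(\frac1{|I|}\int_I\big\langle|\omega_N(E)-\omega(E)|^p\big\rangle\,dE\right)^{1/p}\le C_p\,\varepsilon_p(N).\tag{11}$$

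*For $\mu=\frac12(\delta_{-1}+\delta_1)$, $I=[-1,1]$ and large $N$, the left side is at least $c_p\varepsilon_p(N)$. This lower bound holds for $s_N-s$ and for $t_N-t$ separately.*

*Proof.* We begin with a distortion bound, valid for every probability measure:

$$\operatorname{Im}z\,\left|\frac{\omega''(z)}{\omega'(z)}\right|\le\frac34 .\tag{12}$$

Put $w=\omega(z)$, $y=\operatorname{Im}w$ and $g(x)=1/(w-x)$. Let $b=1-F(w)>0$, $D=|\varphi-b|$ and $B=\operatorname{Re}\varphi-b$, so that $0\le B\le D$. From $\bar g-g=2iy|g|^2$ we get

$$y\varphi'=2y\int g^3d\mu=-i(\varphi-b)-4iy^2\int g^2|g|^2d\mu .$$

By (3), $y|\varphi'|\le D+2B$. Since $\operatorname{Im}z=yb$ and $\omega''/\omega'=-\varphi'/\varphi^2$, the left side of (12) is at most

$$\frac{b(D+2B)}{D^2+2bB+b^2}.$$

This is at most $3/4$, because $bD+\frac12bB\le\frac32bD\le\frac34(D^2+b^2)$.

Integrating (12) along a vertical line gives $|\omega'(E+iy)|\le(\eta/y)^{3/4}|\omega'(E+i\eta)|$ for $0<y\le\eta$. Hence

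$$|\omega(E)-\omega(E+i\eta)|\le4\eta\,|\omega'(E+i\eta)| .\tag{13}$$

Eq. (12) also shows that $|\omega'|$ changes by a bounded factor over a bounded hyperbolic distance.

Next we use the standard device of inserting the deterministic solution into the random equation. Let $\Phi_N$ be the function $\Phi$ of the empirical measure. For $j=1,2$ put $z_j=E+ij\eta$ and $z_j'=\Phi_N(\omega(z_j))$.

The difference $z_j'-z_j$ is the mean of $N$ independent centred variables. Each has variance at most $F\le1$ and modulus at most $2/\eta$. By Bernstein's inequality, both $|z_j'-z_j|\le\eta/4$ outside an event of probability $8e^{-cN\eta^2}$.

Outside that event $\operatorname{Im}z_j'>0$, so $\omega_N(z_j')=\omega(z_j)$. The map $\omega_N$ is injective and $|z_1'-z_2'|\ge\eta/2$. Koebe's one-quarter theorem and (12) give

$$\tfrac18\eta\,|\omega_N'(z_1')|\le|\omega(z_1)-\omega(z_2)|\le2\eta\,|\omega'(z_1)| .$$

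Applying (12) and (13) to both maps, we find

$$|\omega_N(E)-\omega(E)|\le|\omega_N(E)-\omega_N(z_1')|+|\omega(z_1)-\omega(E)|\le C\eta\,|\omega'(E+i\eta)| .$$

Put $\eta_0=N^{-1/2}$ and take $\eta=k\eta_0$ with $k\ge1$. By (12), the right side is at most $Ck^{7/4}\eta_0|\omega'(E+i\eta_0)|$. The exceptional probability is $8e^{-ck^2}$. Therefore

$$\big\langle|\omega_N(E)-\omega(E)|^p\big\rangle\le C_p\,\eta_0^p\,|\omega'(E+i\eta_0)|^p .\tag{14}$$

The function $\omega'(\cdot+i\eta_0)$ is a Poisson average of translates of $\omega'$. So it satisfies (5), and hence (4).

It is also bounded by $C\eta_0^{-2/3}$. Indeed, with $y=\operatorname{Im}\omega(E+i\eta_0)$, eq. (3) gives $|\varphi|\ge1/2$ if $F\le1/2$, and $|\varphi|\ge\eta_0/y+y^2/2\ge\eta_0^{2/3}$ otherwise. Thus

$$\int_I|\omega'(E+i\eta_0)|^p\,dE\le C_p|I|\Big(1+\int_1^{CN^{1/3}}\lambda^{p-5/2}d\lambda\Big).$$

Together with (14), this proves (11).

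*Lower bound.* For levels $\pm1$, let $\xi=N^{-1}\sum d_i$. The equation $\Phi_N(w)=E$ becomes

$$w^3-Ew^2+E+\xi=0 .$$

For $0\le\xi\le E$ and small $E>0$, it has the root $w=(E+\xi)^{1/3}\big(e^{i\pi/3}+O(E^{2/3})\big)$. A root in the upper half-plane satisfies $F=1$ for the empirical measure, so this root is $\omega_N(E)$. Moreover

$$\frac{\partial w}{\partial\xi}=-\frac1{3w^2-2Ew}=\frac{e^{i\pi/3}+O(E^{2/3})}{3(E+\xi)^{2/3}} .$$

Hence $|s_N-s|$ and $|t_N-t|$ are both at least $c\,\xi E^{-2/3}$ for $0\le\xi\le E\le E_0$, where $E_0$ is a small constant. For large $N$, the event $N^{-1/2}\le\xi\le2N^{-1/2}$ has probability at least $c$. Integration over $2N^{-1/2}\le E\le E_0$ gives the three rates. ∎

Since (11) is uniform in $\mu$, it applies to the Rosenzweig–Porter model, where $\mu$ is Gaussian with variance $\sigma^2=N^{\gamma-1}$. For $\gamma>1$ the window $I=[-\sigma,\sigma]$ carries a fixed fraction of the states. The mean relative error of $s_N$ in $L^1(I)$ is therefore $O(\sigma/\sqrt N)=O(N^{(\gamma-2)/2})$. It vanishes throughout the range $1<\gamma<2$ treated in [1].

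## A hierarchical model

The singularities in the examples above are isolated. We now determine how large the singular set can be. Define

$$h(E)=\liminf_{E'\to E}\frac{\ln|\rho(E')-\rho(E)|}{\ln|E'-E|},\qquad S_h=\{E:h(E)\le h\}.$$

A square-root edge has exponent $1/2$, and a cusp has exponent $1/3$.

**Theorem 4.** *For every probability measure $\mu$ and every $1/3<h<1$,*

$$\dim_HS_h\le\frac{3h-1}2 .$$

*There is a compactly supported $\mu$ for which equality holds for all these $h$.*

*Proof of the upper bound.* Fix $h<h'<1$ and $1<p<3/2$. Each point of $S_h$ is an endpoint of arbitrarily short intervals $J$ with $|J|^{h'}\le\int_J|\rho'|$. Hölder's inequality gives

$$|J|^{1-p(1-h')}\le\int_J|\rho'|^p .$$

By Theorem 1 and Vitali's covering lemma, every bounded part of $S_h$ has finite Hausdorff measure in dimension $1-p(1-h')$. Let $p\to3/2$ and $h'\to h$.

*Construction.* We fill each gap with many nearly closed gaps, and repeat this inside each of them.

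It is convenient to use finite measures $\nu$ of arbitrary mass $\mathcal M>0$, with $\Phi,\varphi,F,\omega$ defined as before. Dividing masses by $\mathcal M$ and lengths by $\sqrt{\mathcal M}$ turns $\nu$ into a probability measure, and changes neither exponents nor dimensions.

Enumerate the positive rationals as $\theta_0,\theta_1,\dots$. At stage $n$ we have a finitely supported measure $\nu_n$ on $[0,1]$ and finitely many disjoint closed intervals free of its atoms. Each interval $J$ carries a rational label and a number $\delta_J\in(0,1]$ such that

$$\delta_J/2\le\varphi_n\le\delta_J\quad\text{on }J.\tag{15}$$

We start with $\nu_0=0$, $J=[0,1]$, $\delta_J=1$ and the label $\theta_0$.

To pass to stage $n+1$, take a small $r=r_{n+1}$ and put $L=\ln(1/r)$. Below, $o(1)$ refers to $r\to0$ with stage $n$ fixed. In the middle third of each $J$ place as many centres $a$ as fit with spacing $Lr$. Every centre inherits the label of $J$, except that one centre in the whole stage receives the new label $\theta_{n+1}$. For a centre with label $\theta$ put $\delta=r^\theta$.

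Form $\nu_{n+1}$ by adding atoms of masses $r^2m_\pm(a)$ at $a\pm r$, chosen so that

$$\varphi_{n+1}(a)=\delta,\qquad\varphi_{n+1}'(a)=0$$

at every centre. These conditions form a linear system,

$$m_++m_-+O(L^{-2})\|m\|_\infty=\varphi_n(a)-\delta,\qquad m_+-m_-+O(L^{-3})\|m\|_\infty=\tfrac12r\varphi_n'(a),$$

in which the error terms come from the other centres. For small $r$ it has a unique solution, $m_\pm=k/2+o(1)$, where $k=\varphi_n(a)$. By (15), $k\le1$ and $k$ is bounded below independently of $r$. So the masses are positive, and their sum is $o(1)$.

*The new intervals.* All atoms are at distance at least $r$ from $a$, and

$$M=\int\frac{\nu_{n+1}(dx)}{(a-x)^{4}}=\frac{k+o(1)}{r^2}.$$

For $z=\alpha+i\beta$ with $|z|\le r/2$, Taylor's formula gives

$$F_{n+1}(a+z)=1-\delta+M(3\alpha^2-\beta^2)+O(M|z|^3/r),$$

$$\Phi_{n+1}(a+z)=\Phi_{n+1}(a)+\delta z+O(M|z|^3).$$

Define $J_a=\{u:|u-a|\le r\sqrt\delta/4\}$, with the label of $a$. The first expansion shows that $J_a$ satisfies (15) at stage $n+1$, with the number $\delta$.

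*The density near the new intervals.* Take $\alpha=r\sqrt{\delta/k}$. Then $F_{n+1}(a+z)-1$ is positive at $\beta=\alpha$ and negative at $\beta=2\alpha$. At the zero between them $\Phi_{n+1}$ takes a real value $E_a$. For small $r$, the second expansion and the bound $\beta>\alpha$ give

$$s(E_a)>r\sqrt\delta,\qquad |E-E_a|\le Lr\delta^{3/2}\quad\text{for all }E\in\Phi_{n+1}(J_a).\tag{16}$$

Here $s$ refers to $\nu_{n+1}$. By the continuity noted after Theorem 1, these finitely many strict inequalities for $s$ survive the addition of any sufficiently small mass. We choose the later $r$ so small that they survive in the limit, and that the limit $\nu=\lim\nu_n$ has finite mass.

*The positions on the energy axis.* Summing over the new atoms gives

$$\Phi_{n+1}(a)-\Phi_n(a)=O\Big(r+\frac rL\sum_{j\le1/r}\frac1j\Big)=O(r).$$

Each interval $\Phi_{n+1}(J_a)$ has length at most $r$. By (15), for small $r$ those that come from $J$ lie inside $\Phi_n(J)$, and they are separated by gaps of length at least $\delta_JLr/4$. At least $|J|/(4Lr)$ of them keep the label of $J$. We take $r$ so small that this number exceeds $r^{-1+1/(n+1)}$. This completes the inductive step.

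*The singular sets.* Fix a label $\theta$. The intervals $\Phi_n(J)$ with this label define a Cantor set $\mathcal C_\theta$. Each $E\in\mathcal C_\theta$ equals $\lim\Phi_n(u)$ for a point $u$ that lies in an interval of every stage.

For the measure $\nu$ we have $F(u)=\lim F_n(u)\le1$. Hence $E=\Phi(u)$ by dominated convergence, and $\rho(E)=0$. Then (16) yields

$$h(E)\le h_\theta:=\frac{1+\theta/2}{1+3\theta/2}.$$

We use the following standard bound [15]. Suppose that each interval of stage $n-1$ contains at least $p_n\ge2$ intervals of stage $n$, separated by gaps of length at least $g_n$, with $g_n$ decreasing. Then the limit set has dimension at least

$$\liminf_{n\to\infty}\frac{\ln(p_1\cdots p_n)}{-\ln(p_{n+1}g_{n+1})}.$$

For $\mathcal C_\theta$ we start at the stage where $\theta$ first appears. The gaps decrease if the $r_n$ decrease fast enough. For large $n$ we have $p_n\ge r_n^{-1+1/n}$ and $p_{n+1}g_{n+1}\ge c\,r_n^{1+3\theta/2}$. Therefore

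$$\dim_H\mathcal C_\theta\ge\frac1{1+3\theta/2}=\frac{3h_\theta-1}2 .$$

The numbers $h_\theta$ are dense in $(1/3,1)$, and $\mathcal C_\theta\subset S_h$ whenever $h_\theta\le h$. This proves equality for every $h$. ∎

## Conclusions

We examined the self-consistent equations of [1] in three settings. (i) For arbitrary levels, the solution has a derivative locally in weak $L^{3/2}$, and no larger exponent is possible. (ii) For bounded levels, gaps and cusps satisfy the sharp sum rule (9). Even then the singularities need not be isolated, and the points with Hölder exponent at most $h\in(1/3,1)$ can have dimension $(3h-1)/2$. (iii) For independent levels with any common law, $t$ and $s$ self-average at the rate (11), and a two-level distribution shows that this rate cannot be improved.

The upper bounds rest on the monotonicity of the cube of a Cauchy transform. We have not determined the best constant in (4), nor whether the mean density at finite $N$ obeys the same bound.
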